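# Stability Is Not Yet Information: The Dimension-Free Price of Targeted Inference in Adaptive Gaussian Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment is often certified by showing that its Gram matrix lies within $\eta$ of a prespecified reference. We determine what this certificate is worth for prespecified contrasts, and which further observations exploit it best. We assume a Gaussian linear model with known noise variance, unrestricted action directions, and a quadratic cost for evaluation observations hidden from the base policy.

Our procedure, *residual completion*, returns exactly Gaussian estimates with a covariance fixed in advance, for every certified policy and in every dimension. Its best worst-target variance is the value of a convex program. This value is optimal in two senses when the model has nuisance coordinates at least as costly as the coordinates carrying the targets. With equally many of each, no procedure that is unbiased for all certified policies improves on it. As the nuisance dimension grows, no procedure at all improves on it, even with knowledge of the policy.

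For isotropic reference and cost, the program has a closed form. A budget $h\le2\eta$ for one unit target buys information $h(2+h)^2/(h^2+4h+4\eta^2)$. Spent on the target direction itself, it buys only $h$ in the worst-case high-dimensional limit. For that target in dimension $p$, with $\eta\le1/2$ and $h\le1$, the minimax risk has order $1+\eta^2\min(p,1/h)$.

## 1 Introduction

A retailer lets a learning algorithm tune a long list of message features. Afterwards it must report the effect of one feature named in advance. The algorithm carries a guarantee: in every direction, its Gram matrix will be within 10% of what 10,000 observations would give. The retailer can also pay for 200 evaluation customers whose responses the algorithm never sees. How should they be assigned, and how precise will the report be?

Anonymous (2027), hereafter the source paper, frames such questions as welfare-priced design. It separates a decision clock from an evaluation clock, chooses evaluation to reduce $c^\top M^{-1}c$ for requested contrasts $c$, and certifies that the realized Gram matrix $M$ is near a reference. Its step from that matrix to model-based inference uses stability in fixed dimension, following Lai & Wei (1982). Without stability, the error for one contrast can grow with the dimension (Khamaru et al., 2021; Lattimore, 2023). We ask what a stable adaptive log is worth when the dimension is not fixed.

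For the retailer, the design that is optimal at the reference aims all 200 customers at the target. The Gram matrix then records at least 9,200 effective observations. Yet in the worst case over certified algorithms, as the number of features grows, the best estimator achieves the precision of only **200**. A different assignment of the same customers guarantees **6,778**, and nothing guarantees more.

That assignment measures a residual. Weights fixed in advance avoid adaptive bias, but they estimate a slightly wrong, data-dependent contrast. The difference from the requested contrast is a short vector, so it is cheap to measure.

The main difficulty is to prove that this simple repair beats all nonlinear estimators and all adaptive evaluation rules. We show that a policy can select a nuisance block about which its own measurements leave an almost flat posterior. This erases a Schur complement from the Gram matrix. A matrix minimax identity then shows that one linear plan handles every such erasure at once.

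Our contributions are:

1. **An exact procedure.** Residual completion gives finite-sample Gaussian inference from any certified log, without knowledge of the policy (Theorem 3.1).
2. **The exact dimension-free price.** For any finite target family and the quadratic costs of Section 2, a convex program gives the limiting minimax risk (Theorems 3.2 and 4.1). In the isotropic case it is a classical design problem with one explicit spectral correction (Theorem 4.2).
3. **A sharp stability threshold.** For one target in the isotropic case without evaluation, reference efficiency can be guaranteed if and only if $\eta\sqrt p\to0$ (Theorem 4.3).

Section 2 states the problem, Section 3 the procedure, and Section 4 the optimality results. Section 5 returns to the retailer. Appendix B compares the closest work, and Appendices C–G contain the proofs.

## 2 Problem: Targeted Inference from a Certified Log

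**One model, two clocks.** An action $x_t\in\mathbb R^{d+n}$ yields $Y_t=x_t^\top\theta+\varepsilon_t$. Given the past and $x_t$, the noise is $\mathrm N(0,1)$. Action rules may be randomized and do not depend on $\theta$. Horizons are finite and deterministic but otherwise free. A bound on action norms would change nothing, since $x$ can be replaced by $m$ copies of $x/\sqrt m$.

The first $d$ coordinates form the *core* and the other $n\ge0$ are *nuisance*. The targets are nonzero core vectors $C=(c_1,\dots,c_q)$, and $\tau=C^\top\theta$. Core vectors are padded with zeros when needed.

The base policy sees only its own outcomes. It produces
$$S_T=\sum_{t\le T}x_tY_t,\qquad M_T=\sum_{t\le T}x_tx_t^\top .$$
It is *certified* if, almost surely under every $\theta$,
$$\|M_T-M^{\rm ref}\|_{\rm op}\le\eta,\qquad M^{\rm ref}=\bar M\oplus I_n, \tag{2.1}$$
where $0<\eta<1$ and $\bar M\succ\eta I_d$ are fixed in advance.

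A *procedure* reads the base log, chooses evaluation actions adaptively, and outputs $\hat\tau$. Evaluation that is interleaved with the base rounds, but hidden from the base policy, is a special case. An evaluation action $x$ costs $x^\top W_nx$, where
$$W_n=W\oplus\kappa I_n,\qquad 0\prec W\preceq\kappa I_d. \tag{2.2}$$
The total cost must be at most $B$ almost surely. The minimax risk is
$$\mathcal R_n(B)=\sup_{\text{certified policy}}\ \inf_{\text{procedure}}\ \sup_\theta\ \max_{j\le q}\ \mathbb E_\theta(\hat\tau_j-\tau_j)^2 .$$
This order of quantifiers lets the procedure know the policy.

Any certificate $M^-\preceq M_T\preceq M^+$ with $0\prec M^-\prec M^+$, together with any positive definite quadratic cost, takes this form with $n=0$ after a change of coordinates. The *isotropic case* is $\bar M=W=I_d$ and $\kappa=1$. There, (2.1) is the normalized certificate of the source paper's Theorem 4.3, and increasing $n$ simply increases the dimension.

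**Example 2.1 (The retailer).** Measure information in units of 10,000 observations. The problem is isotropic, with $d=q=1$, $c_1=e_1$, $\eta=0.1$ and $B=0.02$.

**Why the certificate alone fails.** Define
$$g(h)=\begin{cases}\dfrac{h(2+h)^2}{h^2+4h+4\eta^2},&0<h\le2\eta,\\[2mm] 1-\eta+h,&h\ge2\eta.\end{cases} \tag{2.3}$$

**Proposition 2.1 (Direction and blinding both matter).** *Take the isotropic case with $d=q=1$, $c_1=e_1$ and $0<h\le2\eta$. Prescribe the evaluation design as follows, and let $n\to\infty$.*

1. *If evaluation plays $\sqrt h\,e_1$, hidden from the base policy, the minimax risk tends to $1/h$.*
2. *If evaluation plays $\sqrt h\,e_i$ for every $i$, and the base policy sees these outcomes before it starts, the minimax risk tends to $1/h$.*
3. *If the outcomes in (2) are hidden, the minimax risk tends to $1/g(h)$. For every $n$, a randomized estimator has exactly the law $\mathrm N(\theta,I/g(h))$.*

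In the first two cases the base log adds nothing to the guarantee, however small $\eta$ is. The last two cases differ only in who sees the evaluation outcomes. Clock separation therefore has a statistical value of its own.

**Operational assumptions.** Quadratic costs describe the leading welfare loss from perturbing a smooth optimum. With $W_n=I$, they also count unit-norm evaluation rounds. The reference may come from an independent pilot, but not from the log being analyzed. Finite action sets with gap-based costs are not covered.

## 3 Residual Completion

### 3.1 From a certificate to a priced plan

A *plan* is a weight matrix $U\in\mathbb R^{d\times q}$ and a promised covariance $V\succ U^\top(\bar M+\eta I)U$.

Let $\mathcal E$ be the set of symmetric $d\times d$ matrices with operator norm at most $\eta$. For $E\in\mathcal E$, put
$$M_E=\bar M+E,\qquad F_E=(\eta^2I-E^2)^{1/2},\qquad L_E=\begin{pmatrix}M_E\\F_E\end{pmatrix},$$
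$$R_E=C-L_EU,\qquad X_E=V-U^\top M_EU,$$
$$\operatorname{Cost}(U,V;E)=\operatorname{tr}\big(X_E^{-1}R_E^\top W_dR_E\big).$$
Here $E$ is the error in the core Gram matrix, and $F_E$ bounds the cross term between core and nuisance. The matrix $R_E\in\mathbb R^{2d\times q}$ holds the residual contrasts, and $X_E$ is the covariance not yet used.

For $B>0$, the design problem is
$$\Phi(B)=\inf\Big\{\max_jV_{jj}:\ (U,V)\text{ a plan},\ \operatorname{Cost}(U,V;E)\le B\ \text{ for all }E\in\mathcal E\Big\}. \tag{3.1}$$
It is convex in $(U,V)$ and does not involve $n$.

### 3.2 From the plan to an exact pivot

**Algorithm 1 (Residual completion).**

1. Fix a plan $(U,V)$, then run the base policy unchanged.
2. Compute $R=C-M_TU$ and $X=V-U^\top M_TU$.
3. Play the $q$ columns of $RX^{-1/2}$, and collect their outcomes in $Y^{\rm ev}$.
4. Return $\hat\tau=U^\top S_T+X^{1/2}Y^{\rm ev}$.

**Theorem 3.1 (Exact completion).** *For every $n$, certified policy and $\theta$, Algorithm 1 returns $\hat\tau\sim\mathrm N(\tau,V)$. Its cost is at most $\max_{E}\operatorname{Cost}(U,V;E)$.*

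*If (2.1) holds only with probability $1-\delta$, skip evaluation when it fails. The cost bound persists, and the output is within total variation $\delta$ of $\mathrm N(\tau,V)$.*

Under a certified policy, any test or simultaneous interval for a Gaussian vector with known covariance therefore applies exactly.

### 3.3 The dual description

Let $N_E=L_EM_E^{-1}L_E^\top$. This $2d\times2d$ matrix is what remains of a Gram matrix with first block column $L_E$ after its nuisance Schur complement is removed. The classical design problem with initial information $N_E$ has value
$$\Phi_E(B)=\inf_{H\succ0,\ \operatorname{tr}(W_dH)\le B}\ \max_j\ c_j^\top(N_E+H)^{-1}c_j .$$

**Theorem 3.2 (One plan covers every erasure).** *Under (2.2), for every $B>0$,*
$$\Phi(B)=\sup_{E\in\mathcal E}\Phi_E(B).$$

On the right, the weights may depend on $E$. On the left, they are fixed first. The proof replaces the concavity in $E$ required by the usual minimax theorem with a matrix fractional change of variables.

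## 4 Theory: Optimality, Price, and Dimension

### 4.1 Attainability and necessity

Could a nonlinear estimator or a sequential evaluation rule do better? Call a procedure *universally unbiased* if it does not depend on the base policy and is unbiased for every certified policy and every $\theta$. Algorithm 1 has this property.

**Theorem 4.1 (Exact price).** *In the model of Section 2, let $B>0$.*

1. *For every $n$, $\mathcal R_n(B)\le\Phi(B)$. Algorithm 1 comes arbitrarily close to $\Phi(B)$.*
2. *If $n\ge d$, every universally unbiased procedure has worst-case risk at least $\Phi(B)$.*
3. *Without any restriction on procedures, $\lim_{n\to\infty}\mathcal R_n(B)=\Phi(B)$.*

*Both lower bounds use base policies with only two batches.*

Part (2) is a Gauss–Markov theorem for certified logs. For the retailer it already applies in dimension two. Part (3) shows that bias and knowledge of the policy bring no dimension-free improvement.

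### 4.2 A closed-form frontier

For $H\succ0$, let $g(H)$ apply (2.3) to the eigenvalues of $H$.

**Theorem 4.2 (Isotropic frontier).** *In the isotropic case, for any target family and $B>0$,*
$$\Phi(B)=\inf_{H\succ0,\ \operatorname{tr}H\le B}\ \max_j\ c_j^\top g(H)^{-1}c_j, \tag{4.1}$$
*where $H$ is $d\times d$. For $q$ orthonormal targets, $\Phi(B)=1/g(B/q)$.*

For a nonadaptive log, the guaranteed information would be $(1-\eta)I+H$. Adaptivity replaces it by $g(H)$. The two agree exactly on eigenvalues of at least $2\eta$. Below that level,
$$\frac1{g(h)}=\frac{1+h/4+\eta^2/h}{(1+h/2)^2}.$$
For small $\eta$, a budget of order $\eta^2$ per target thus recovers a constant fraction of the log's information.

### 4.3 How much dimension is needed

The proof of Theorem 4.1(3) uses very many nuisance coordinates. A different construction shows that a dimension of order $1/B$ suffices, up to constants.

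**Theorem 4.3 (Finite dimension).** *Take the isotropic case with $d=q=1$, $c_1=e_1$, $\eta\le1/2$ and $0\le B\le1$. Put $p=n+1$ and $z=\eta^2\min(p,1/B)$. For a universal $c_0>0$,*
$$\frac1{1+B}+c_0\min(z,z^{3/2})\ \le\ \mathcal R_n(B)\ \le\ 1+7\sqrt z+6z .$$
*Hence $\mathcal R_n(B)\asymp1+z$. Along any sequence with $B\to0$, the risk tends to the reference value $1$ if and only if $z\to0$.*

With no evaluation, the threshold is $\eta\sqrt p\to0$, and least squares has the optimal order of risk. With a vanishing budget $B\gg\eta^2$, efficiency holds in every dimension.

## 5 The Retailer's Ledger

The table gives guaranteed effective sample sizes for $\eta=0.1$ as $n\to\infty$. The entries are evaluated from Proposition 2.1 and Theorem 4.2, without simulation.

| Evaluation customers | Recorded by the Gram bound | Aimed at the target | Residual completion |
|---:|---:|---:|---:|
| 50 | 9,050 | 50 | 3,349 |
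| 200 | 9,200 | 200 | 6,778 |
| 1,000 | 10,000 | 1,000 | 9,800 |
| 2,000 | 11,000 | 2,000 | 11,000 |

With 200 customers, the plan is $U=e_1/1.01$ and $V=1/g(0.02)$. All evaluation goes to the direction $e_1-M_Te_1/1.01$.

## 6 Discussion

The source paper asks which exploration informs a requested contrast. For a certified adaptive log in our model, the optimal dimension-free answer is the realized residual of that contrast, and (3.1) gives its price.

This does not contradict the source paper. Its Wald theorem fixes the dimension, and its frozen deployment does not react to deployment outcomes. Our lower bounds are worst cases, so a particular algorithm may be worth more. Exact prices for finite action sets, and exact finite-dimensional constants for biased estimators, remain open.

## A Notation, Standard Tools, and Proof Map

Write $\langle A,A'\rangle=\operatorname{tr}(AA')$ for symmetric matrices. Let $\gamma$ be standard Gaussian measure, $\Psi$ the standard normal distribution function, and $\mathbb B$ the Euclidean unit ball. We use the following standard results.

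- **Matrix convexity.** The map $(R,X)\mapsto RX^{-1}R^\top$ is jointly convex on $X\succ0$. If $f$ is convex, so is $X\mapsto\operatorname{tr}f(X)$.
- **Minimax (Sion, 1958).** For a continuous convex–concave function on a product of convex sets, one of them compact, infimum and supremum commute.
- **Gaussian isoperimetry (Borell, 1975).** For closed $A$ and $r>0$, $\Psi^{-1}(\gamma(A+r\mathbb B))\ge\Psi^{-1}(\gamma(A))+r$.
- **Fano.** A uniform choice among $N$ values is decoded with probability at most $(\mathsf I+\log2)/\log N$, where $\mathsf I$ is its mutual information with the data.
- **Pinsker.** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Appendix D proves Theorems 3.1 and 3.2. Appendix E proves Theorem 4.1 and Proposition 2.1. Appendices F and G prove Theorems 4.2 and 4.3.

## B Closest Work and Contribution Boundary

The source paper's lower bound uses the expected Gram matrix and matches an oracle fixed design within a factor of 16. Here the log comes from an arbitrary certified adaptive policy, and the limiting constant is exact. Our cost model differs from its finite-action gap costs.

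Khamaru et al. (2021) and Lattimore (2023) prove that adaptivity can inflate the normalized squared error of one contrast by order $d\log T$. Lin et al. (2023) interpolate according to the number of adaptive coordinates. These lower bounds impose no small stability radius and have no hidden evaluation channel.

Shen et al. (2026) prove efficiency under directional stability, provided a product of design instability and estimation error is negligible. Theorem 4.3 shows that, in our model without evaluation, a product condition is necessary for every estimator. Ramdas & Martinez-Taboada (2026) give finite-sample confidence ellipsoids that become efficient under stability. Chen & Andrews (2023) show that last-batch inference is optimal when conditional validity is required and the design is unrestricted. Our lower bounds concern unconditional risk.

Several ingredients are borrowed:

- Predictable weights underlie Deshpande et al. (2018) and Khamaru et al. (2021). The latter also augment the data to secure an eigenvalue condition.
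- Spending a fixed total variance to obtain exact normality is the device of Fisher (1998).
- Lemma C.3 uses the Halmos (1950) dilation, and Lemma E.1 uses the van Trees argument (Gill & Levit, 1995).
- Appendix G uses the decoding-threshold argument of Tillich & Zémor (2004). Elder (2016) used codes to create posterior ambiguity in adaptive data analysis.

To our knowledge, the new results are the minimax identity, the matching erasure bounds, the resulting price formulas, and the joint dependence on $\eta$, $p$ and $B$.

## C Auxiliary Matrix and Martingale Tools

**Lemma C.1 (Fixed total variance).** *Suppose each vector $w_t$ is determined before $\varepsilon_t$ is drawn, and $\sum_tw_tw_t^\top=V$ is deterministic. Then $\sum_tw_t\varepsilon_t\sim\mathrm N(0,V)$, independently of the initial history.*

*Proof.* For fixed $y$, the process
$$\exp\Big\{i\sum_{s\le t}y^\top w_s\varepsilon_s+\tfrac12\sum_{s\le t}(y^\top w_s)^2\Big\}$$
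is a bounded martingale starting at one. Its terminal expectation gives the conditional characteristic function $e^{-y^\top Vy/2}$. ∎

**Lemma C.2 (Budget rescaling).** *Let $H\succeq0$ and $\operatorname{tr}(W_dH)\le B'$, where $B'\ge B>0$. If*
$$(y^\top c_j)^2\le v\,y^\top(N_E+H)y\quad\text{for all }y,j,$$
*then $v\ge(B/B')\Phi_E(B)$.*

*Proof.* Put $t=B/(B'+\epsilon\operatorname{tr}W_d)\le1$. The design $H'=t(H+\epsilon I)$ is feasible, and $N_E+H'\succeq t(N_E+H)$. Hence $c_j^\top(N_E+H')^{-1}c_j\le v/t$. Let $\epsilon\downarrow0$. ∎

**Lemma C.3 (Certified two-batch policies).** *Fix $E\in\mathcal E$ and $K$ disjoint nuisance blocks of size $d$. Put*
$$G=I-E-F_EM_E^{-1}F_E,\qquad J=I_d\oplus(-I_d).$$
*The first batch measures each block separately with Gram matrix $G$, and any remaining nuisance coordinates with Gram matrix $I$. The policy then selects a block by any rule. The second batch has Gram matrix $N_E$ or $JN_EJ$, chosen by any rule, on the core and that block. Every such policy is certified.*

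*Proof.* We have
$$N_E+(0\oplus G)=(\bar M\oplus I)+\begin{pmatrix}E&F_E\\F_E&-E\end{pmatrix}.$$
The last matrix has square $\eta^2I$, and conjugation by $J$ preserves its norm.

The left side dominates $0\oplus(1-\eta)I$, so its Schur complement $G$ dominates $(1-\eta)I$. Also $G\preceq I-E\preceq(1+\eta)I$. Thus $G$ is a valid Gram matrix, and the unselected blocks satisfy the certificate too. ∎

**Lemma C.4 (The scalar function).** *The function $g$ is an increasing, concave, continuously differentiable bijection of $(0,\infty)$. In the isotropic case with $d=1$, put $\varphi(h,e)=[(N_e+hI_2)^{-1}]_{11}$. Then $\varphi$ is convex in $h$, and*
$$\max_{|e|\le\eta}\varphi(h,e)=1/g(h).$$

*Proof.* For $h\le2\eta$,
$$g(h)=h+\frac{4(1-\eta^2)h}{h^2+4h+4\eta^2},\qquad g'(h)=1+\frac{4(1-\eta^2)(4\eta^2-h^2)}{(h^2+4h+4\eta^2)^2}.$$
The derivative decreases to one at $2\eta$, where both branches equal $1+\eta$. Also $g(0+)=0$. Convexity of $\varphi$ follows from matrix convexity.

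With $a=1+e$, the Sherman–Morrison formula gives
$$\varphi(h,e)=\frac1h\left[1-\frac{a^2}{(2+h)a-(1-\eta^2)}\right].$$
We must therefore maximize $(2+h)/a-(1-\eta^2)/a^2$, a concave quadratic in $1/a$. The constrained maximizer is $a=\max\{1-\eta,\ 2(1-\eta^2)/(2+h)\}$. Substitution gives $1/g(h)$. ∎

## D Completion and Duality Proofs

### D.1 Proof of Theorem 3.1

Write the first block column of $M_T-M^{\rm ref}$ as $\binom ED$. The certificate gives $E^2+D^\top D\preceq\eta^2I$. Thus $E\in\mathcal E$, $X=X_E\succ0$, and
$$R^\top W_nR=(C-M_EU)^\top W(C-M_EU)+\kappa U^\top D^\top DU\preceq R_E^\top W_dR_E .$$
The realized cost is $\operatorname{tr}(X^{-1}R^\top W_nR)$, which proves the cost bound.

Give base round $t$ the weight $w_t=U^\top x_t$, and evaluation round $i$ the weight $X^{1/2}e_i$. Summing over all rounds,
$$\hat\tau=\sum w_tY_t,\qquad \sum w_tx_t^\top=U^\top M_T+R^\top=C^\top,\qquad \sum w_tw_t^\top=V.$$
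Lemma C.1 gives $\hat\tau\sim\mathrm N(\tau,V)$.

For the last claim, modify the base policy. Stop just before its Gram matrix would cease to be dominated by $M^{\rm ref}+\eta I$. If it stops, or ends without satisfying (2.1), add actions that bring the Gram matrix to $M^{\rm ref}+\eta I$. The modified policy is certified and agrees with the original whenever (2.1) holds. This couples the two outputs with failure probability at most $\delta$. ∎

### D.2 Proof of Theorem 3.2

Write $\phi=\sup_E\Phi_E(B)$. This is finite, because a multiple of the identity is feasible for every $E$.

**The inequality $\Phi\ge\phi$.** Given a feasible plan and $E$, put $H=R_EX_E^{-1}R_E^\top$. Then $\operatorname{tr}(W_dH)\le B$. Since $C=L_EU+R_E$ and $V=U^\top M_EU+X_E$, Cauchy–Schwarz gives
$$(y^\top c_j)^2\le V_{jj}\,y^\top(N_E+H)y.$$
Apply Lemma C.2.

**The inequality $\Phi\le\phi$.** Fix $\delta\in(0,1)$ and set
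$$v=\frac{\phi+\delta}{1-\delta}+\delta,\qquad \epsilon=\frac{\delta^2B}q,\qquad f(U,V;E)=\operatorname{Cost}(U,V;E)+\epsilon\operatorname{tr}X_E^{-1}.$$
The domain of $f$ is given by $X_E\succ0$ and $\max_jV_{jj}\le v$. We will find one pair $(U,V)$ with $f\le B$ for every $E$.

*Step 1: each $E$ has its own pair.* Scale a nearly optimal design by $1-\delta$. This gives $H\succ0$ with
$$\operatorname{tr}(W_dH)\le(1-\delta)B,\qquad \max_jc_j^\top(N_E+H)^{-1}c_j\le v-\delta.$$
Define
$$Z=(N_E+H)^{-1}C,\qquad U=M_E^{-1}L_E^\top Z,\qquad V=C^\top Z+\delta I.$$
Then $R_E=HZ$ and $X_E=Z^\top HZ+\delta I$. Hence $R_EX_E^{-1}R_E^\top\preceq H$, and $f\le(1-\delta)B+q\epsilon/\delta=B$.

*Step 2: a stationary pair.* For fixed $E$, the matrix $R_E$ is affine and $X_E$ is concave in $(U,V)$. By matrix convexity, the cost is convex. The added term is strictly convex. Indeed, $\operatorname{tr}X^{-1}$ is strictly convex and strictly decreasing, and the midpoint of two pairs has
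$$X_{\rm mid}=\tfrac12(X+X')+\tfrac14(U-U')^\top M_E(U-U').$$

The set of $(U,V,E)$ with $f\le B$ is compact, since on it $X_E\succeq(\epsilon/B)I$ and $U^\top M_EU\preceq V\preceq qvI$. Thus $f(\cdot\,;E)$ has a unique minimizer $\pi(E)$.

This minimizer is continuous. If $E_i\to E$, then $\pi(E)$ is eventually in the domain for $E_i$. Every limit point of $\pi(E_i)$ therefore minimizes $f(\cdot\,;E)$.

Let $E_*$ maximize $f(\pi(E);E)$. For $E\in\mathcal E$, put $E_t=E_*+t(E-E_*)$. For small $t>0$,
$$f(\pi(E_t);E_t)\le f(\pi(E_*);E_*)\le f(\pi(E_t);E_*).$$
The function $f$ is smooth, since it involves $F_E$ only through $F_E^2$. Divide the difference of the outer terms by $t$ and let $t\downarrow0$. This gives $\langle\Lambda,E-E_*\rangle\le0$, where $\Lambda$ is the gradient of $f$ in $E$ at $(\pi(E_*);E_*)$.

So $E_*$ maximizes $\langle\Lambda,\cdot\rangle$ over $\mathcal E$. Writing $\Lambda=\Lambda_+-\Lambda_-$ for the positive and negative parts, this means
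$$(\eta I-E_*)\Lambda_+=0,\qquad(\eta I+E_*)\Lambda_-=0. \tag{D.1}$$

*Step 3: a fractional change of variables.* Fix $(U,V)=\pi(E_*)$. For $E=E_*+\Delta$, write $X=X_{E_*}$ and $X'=X-U^\top\Delta U$. Whenever $X'\succ0$, define
$$\tilde\Delta=\Delta+\Delta UX'^{-1}U^\top\Delta .$$
Since $\tilde\Delta U=\Delta UX'^{-1}X$, we have
$$\Delta UX'^{-1}=\tilde\Delta UX^{-1},\qquad X'^{-1}=X^{-1}+X^{-1}U^\top\tilde\Delta UX^{-1}. \tag{D.2}$$

Put $A_E=R_E^\top W_dR_E+\epsilon I$, so that $f=\operatorname{tr}(X'^{-1}A_E)$. Let $O=W(C-M_{E_*}U)+\kappa E_*U$. Direct expansion gives
$$A_E=A_{E_*}-O^\top\Delta U-U^\top\Delta O-U^\top\Delta(\kappa I-W)\Delta U .$$
By (D.2), the first three terms contribute to $f$ an affine function of $\tilde\Delta$. Its linear part is $\langle\Lambda,\tilde\Delta\rangle$, because $\tilde\Delta=\Delta+o(\|\Delta\|)$ and the fourth term is quadratic. The fourth term is negative semidefinite by (2.2). Hence
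$$f(U,V;E)\le f(U,V;E_*)+\langle\Lambda,\tilde\Delta\rangle.$$
Now $\tilde\Delta\succeq\Delta$, so (D.1) gives $\langle\Lambda_-,\tilde\Delta\rangle\ge\langle\Lambda_-,E+\eta I\rangle\ge0$. Therefore, for every $E\in\mathcal E$ with $X_E\succ0$,
$$f(U,V;E)\le B+\langle\Lambda_+,\tilde\Delta\rangle. \tag{D.3}$$

*Step 4: stationarity is global.* Let $\Delta_1=\eta I-E_*$, and first take $\Delta=t\Delta_1$ with $0\le t\le1$. By (D.1), $\tilde\Delta\Lambda_+=0$. So $f\le B$, and hence $X'\succeq(\epsilon/B)I$, as long as $X'\succ0$. By continuity this holds up to $t=1$. Thus $(U,V)$ is a plan, and $X_E\succ0$ on all of $\mathcal E$.

The derivative of $\Delta\mapsto\tilde\Delta$ in a direction $D$ is
$$(I+\Delta UX'^{-1}U^\top)\,D\,(I+UX'^{-1}U^\top\Delta).$$
The map is therefore monotone in the Loewner order. Every admissible $\Delta$ satisfies $\Delta\preceq\Delta_1$, so
$$\langle\Lambda_+,\tilde\Delta\rangle\le\langle\Lambda_+,\tilde\Delta_1\rangle=0.$$
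By (D.3), the plan costs at most $B$ for every $E$. Hence $\Phi(B)\le v$. Let $\delta\downarrow0$. ∎

## E Information Lower Bounds

Theorem 4.1(1) follows from Theorem 3.1. By Theorem 3.2, it suffices to prove the other two parts with lower bound $\Phi_E(B)$ for each fixed $E$. Below, $\bar x\in\mathbb R^{2d}$ is the restriction of an action to the core and the selected block.

### E.1 Proof of Theorem 4.1(2)

Use Lemma C.3 with $K=1$. Label the second batches $N_E$ and $JN_EJ$ by $+$ and $-$. Take a universally unbiased procedure with worst-case risk $v<\infty$, and work at $\theta=0$.

Fix $j$. Let $\mu_\pm$ be the conditional mean of $\hat\tau_j$ given the first batch, under each continuation. Three policies are certified: always $+$, always $-$, and the one choosing the larger of $\mu_+$ and $\mu_-$. Unbiasedness gives
$$\mathbb E\mu_+=\mathbb E\mu_-=\mathbb E\max(\mu_+,\mu_-)=0.$$
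Hence $\mu_+=\mu_-$ almost surely.

Write the score $\sum_t\bar x_tY_t$ as $\mathsf S_1+\mathsf S_2$, where $\mathsf S_1$ comes from the first batch. The total Gram matrix is bounded, so the likelihood ratio is differentiable in $L^2$ at zero. Differentiating the unbiasedness identity gives
$$\mathbb E_\pm[\hat\tau_j(\mathsf S_1+\mathsf S_2)]=c_j.$$
The vector $\mathbb E_\pm[\hat\tau_j\mathsf S_1]=\mathbb E[\mu_\pm\mathsf S_1]$ is the same for both signs. It is supported on the nuisance block, so $J$ negates it. Therefore
$$\tfrac12\mathbb E_+[\hat\tau_j\mathsf S_2]+\tfrac12\mathbb E_-[\hat\tau_jJ\mathsf S_2]=c_j .$$

Let $H_\pm=\mathbb E_\pm\sum_{\rm eval}\bar x_t\bar x_t^\top$ and $H=(H_++JH_-J)/2$. Then $\operatorname{tr}(W_dH)\le B$. Cauchy–Schwarz under the equal mixture of the two signs yields
$$(y^\top c_j)^2\le v\,y^\top(N_E+H)y.$$
Lemma C.2 finishes the proof. ∎

### E.2 Erasure by selection

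**Lemma E.1.** *Fix $E\in\mathcal E$ and $\epsilon>0$. For all large $n$, there are a certified two-batch policy, a prior, and a matrix $\mathcal I\succeq0$ with $\operatorname{tr}\mathcal I\le\epsilon$, with the following property. For any evaluation rule and estimator with finite Bayes risks $r_j$,*
$$(y^\top c_j)^2\le r_j\,y^\top(N_E+H+\mathcal I)y\quad\text{for all }y,j, \tag{E.1}$$
*provided $H=\mathbb E\sum_{\rm eval}\bar x_t\bar x_t^\top$ is finite.*

*Proof.* Let $w(\vartheta)\propto\prod_{l\le d}\cos^2(\omega\vartheta_l)$ on the cube $|\vartheta_l|\le\pi/(2\omega)$. Give the core the prior $w$. Independently, give each of $K$ blocks the prior proportional to
$$w(\vartheta)\exp(\vartheta^\top G\vartheta/2).$$
Set any remaining coordinates to zero.

Run the first batch of Lemma C.3, and let $\zeta_i$ be the sum of $x_tY_t$ over block $i$. That block has likelihood proportional to $\exp(\zeta_i^\top\vartheta-\vartheta^\top G\vartheta/2)$. The quadratic terms cancel, so its posterior is proportional to $w(\vartheta)e^{\zeta_i^\top\vartheta}$.

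Select the block $\hat\imath$ with the smallest $\|\zeta_i\|$, and play $N_E$. Under the prior, the $\zeta_i$ are independent and identically distributed, with positive density and finite second moment. Dominated convergence gives $\mathbb E\|\zeta_{\hat\imath}\|^2\to0$ as $K\to\infty$.

Condition on the first batch and on the parameters of the unselected blocks. The core and selected block form a vector $\beta\in\mathbb R^{2d}$ with a product density $\varpi$. Each factor is proportional to $a(s)^2$, where $a(s)=\cos(\omega s)e^{\zeta s/2}$. Here $\zeta$ is zero for a core coordinate, and otherwise a coordinate of $\zeta_{\hat\imath}$.

The function $a$ vanishes at both endpoints and satisfies
$$a''-\zeta a'+(\omega^2+\zeta^2/4)a=0.$$
Multiply by $a$ and integrate. The Fisher information of the factor is then
$$4\int a'^2\Big/\int a^2=4\omega^2+\zeta^2.$$
Thus $\mathcal I=\mathbb E[\nabla\log\varpi\,\nabla\log\varpi^\top]$ has trace $8d\omega^2+\mathbb E\|\zeta_{\hat\imath}\|^2$. Choose $\omega$ small, and then $K$ large, to make this at most $\epsilon$.

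The action kernels do not depend on $\beta$. The joint score of $\beta$ and the later data is therefore
$$\mathsf S=\nabla\log\varpi(\beta)+\sum_t\bar x_t\varepsilon_t,$$
where the sum runs over the second batch and evaluation. Martingale orthogonality gives $\mathbb E\mathsf S\mathsf S^\top=\mathcal I+N_E+H$. Since $\varpi$ vanishes on the boundary, integration by parts in $\beta$ gives
$$\mathbb E[(\hat\tau_j-c_j^\top\beta)\mathsf S]=c_j.$$
Cauchy–Schwarz yields (E.1). ∎

**Proof of Theorem 4.1(3).** Because $W_n$ is block diagonal, $\operatorname{tr}\{W_d(H+\mathcal I)\}\le B+\kappa\epsilon$. Lemmas E.1 and C.2 give
$$\liminf_n\mathcal R_n(B)\ge\frac B{B+\kappa\epsilon}\Phi_E(B).$$
Let $\epsilon\downarrow0$ and take the supremum over $E$. ∎

### E.3 Proof of Proposition 2.1

In parts (1) and (2), the evaluation outcome on $e_1$ alone gives risk $1/h$.

For the lower bound in (1), apply Lemma E.1 with $E=0$. Then $H=h\oplus0$ and $N_0=(1,\eta)^\top(1,\eta)$. Take $y=(1,-1/\eta)^\top$, so that $N_0y=0$. Letting $\epsilon\downarrow0$ gives $1/h$.

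For (2), treat the nuisance evaluation outcomes as part of the first batch. In the proof of Lemma E.1, include them in $\zeta_i$ and replace $G$ by $G+h$ in the prior. The policy ignores the evaluation outcome on $e_1$, which we treat as later data. Again $H=h\oplus0$, and the same $y$ applies.

For (3), Lemma E.1 has $H=hI_2$, and Lemma C.4 gives the lower bound $1/g(h)$. For attainability, let $\hat\theta^{\rm ev}\sim\mathrm N(\theta,I/h)$ be the evaluation estimate. Put $D=M_T-I$, draw an independent standard Gaussian vector $\xi$, and set
$$\hat\theta=\frac{S_T+(\tfrac h2I-D)\hat\theta^{\rm ev}+h^{-1/2}(\eta^2I-D^2)^{1/2}\xi}{1+h/2}.$$
The coefficient of $\theta$ is $I$. Because evaluation is hidden, we may order its noise after the base log. The outer products of the weights in the numerator then sum to
$$I+D+\frac{(\tfrac h2I-D)^2+\eta^2I-D^2}{h}=\Big(1+\frac h4+\frac{\eta^2}h\Big)I.$$
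Lemma C.1 gives $\hat\theta\sim\mathrm N(\theta,I/g(h))$. ∎

## F Proof of the Closed-Form Frontier

Let $\nu$ be the right side of (4.1).

**Upper bound.** Take a feasible $H$. By continuity, we may assume that no eigenvalue equals $2\eta$. Define $P=P(H)$ and $Q=Q(H)$ by
$$(P(h),Q(h))=\begin{cases}(h/2,\ h/4+\eta^2/h),&h<2\eta,\\(h-\eta,\ h-\eta),&h>2\eta.\end{cases}$$
Then $Q\succ\eta I$ and $g(H)=(I+P)^2(I+Q)^{-1}$. For $\delta>0$, use the plan
$$U=(I+P)^{-1}C,\qquad V=U^\top(I+Q)U+\delta I=C^\top g(H)^{-1}C+\delta I.$$

Fix $E$ and put $Z=Q-E\succ0$. Then $X_E=U^\top ZU+\delta I$ and $R_E^\top R_E=U^\top AU$, where
$$A=(P-E)^2+\eta^2I-E^2=PZ+ZP-H(H-2\eta I)_+ .$$
The last equality uses $2P(h)Q(h)-P(h)^2-\eta^2=h(h-2\eta)_+$.

Since $A\succeq0$ and $UX_E^{-1}U^\top\preceq Z^{-1}$,
$$\operatorname{Cost}(U,V;E)\le2\operatorname{tr}P-\operatorname{tr}\{Z^{-1}H(H-2\eta I)_+\}.$$
Also $Z^{-1}\succeq(Q+\eta I)^{-1}$, and $Q(h)+\eta=h$ for $h>2\eta$. The cost is therefore at most
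$$2\operatorname{tr}P-\operatorname{tr}(H-2\eta I)_+=\operatorname{tr}H\le B.$$
Letting $\delta\downarrow0$ and optimizing over $H$ gives $\Phi(B)\le\nu$.

**Lower bound.** The inverse function of $g$ is convex by Lemma C.4. Hence the set $\{g(H):H\succ0,\ \operatorname{tr}H\le B\}$ is convex. Sion's theorem gives probability weights $\alpha_j$ such that
$$\nu=\inf_H\operatorname{tr}\{\Sigma g(H)^{-1}\},\qquad \Sigma=\sum_j\alpha_jc_jc_j^\top.$$
Rotate the core so that $\Sigma$ is diagonal, with positive entries $\sigma_1,\dots,\sigma_r$. Let $h^*$ minimize $\sum_{i\le r}\sigma_i/g(h_i)$ subject to $\sum_ih_i\le B$. Its entries are positive. Restricting to diagonal $H$ shows that
$$\nu\le\sum_i\sigma_i/g(h_i^*).$$

Choose a diagonal $E$ whose entry $E_{ii}$ maximizes $\varphi(h_i^*,\cdot)$ for each $i\le r$. The function $\varphi(\cdot,E_{ii})$ lies below $1/g$ and touches it at $h_i^*$, so their derivatives agree there. Thus $h^*$ satisfies the first-order condition for the convex function $\sum_i\sigma_i\varphi(h_i,E_{ii})$, and minimizes it too.

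Now take any $2d\times2d$ matrix $H\succ0$ with $\operatorname{tr}H\le B$. Let $h_i$ be the trace of its principal block on coordinates $(i,d+i)$. That block is dominated by $h_iI_2$, so
$$[(N_E+H)^{-1}]_{ii}\ge\varphi(h_i,E_{ii}).$$
Since $\sum_ih_i\le B$,
$$\max_jc_j^\top(N_E+H)^{-1}c_j\ge\sum_i\sigma_i\varphi(h_i,E_{ii})\ge\sum_i\frac{\sigma_i}{g(h_i^*)}\ge\nu .$$
Theorem 3.2 gives $\Phi(B)\ge\nu$.

**Orthonormal targets.** The maximum in (4.1) is at least the average of $1/g$ over the $q$ largest eigenvalues of $H$. Since $1/g$ is convex and decreasing, this average is at least $1/g(B/q)$. Equality is approached as $H$ tends to $B/q$ times the projection on the target span. ∎

## G Proof of the Finite-Dimensional Bound

### G.1 Upper bound

Let $\xi=\sum_{t\le T}x_t\varepsilon_t$. The least-squares error is
$$e_1^\top\xi+e_1^\top(M_T^{-1}-I)\xi.$$
Here $\mathbb E\xi\xi^\top\preceq(1+\eta)I$ and $\|M_T^{-1}-I\|_{\rm op}\le2\eta$. The risk is thus at most $(1+\eta)(1+2\eta\sqrt p)^2$. If $p\le1/B$, this is at most $1+7\sqrt z+6z$. Otherwise, Theorems 4.1 and 4.2 give the bound $1/g(B)\le1+\eta^2/B=1+z$.

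### G.2 A code that is half decoded

Fix $m\ge100$, and take a maximal binary linear code of length $m$ and minimum distance at least $m/4$. By maximality, every binary word is within distance $m/4$ of a codeword. Hoeffding's inequality then shows that the code has at least $e^{m/8}$ words.

Write codewords as vectors in $\{\pm1\}^m$. Distinct ones satisfy $\|v-v'\|^2\ge m$ and $v^\top v'\le m/2$.

Draw $v$ uniformly from the code, and observe $sv+\mathsf B_s$ for $s\ge0$, where $\mathsf B$ is standard Brownian motion. Let $\Pi_s$ be the largest posterior mass at time $s$. It is continuous in $s$.

**Lemma G.1.** *There are $s\in[1/64,12]$ and a finite grid in $[s,(1+\eta/2)s]$ such that, with probability at least $\min(1,\eta\sqrt m)/804$, the process $\Pi$ lies in $[1/3,2/3]$ at some grid time.*

*Proof.* The mean $\mathsf p(s)=\mathbb E\Pi_s$ is the success probability of nearest-neighbor decoding. By linearity, all Voronoi cells are congruent. Thus $\mathsf p(s)=\gamma(\sqrt s\,\mathcal V)$, where $\mathcal V$ is one cell, centered at its codeword.

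The mutual information is at most $sm/2$, so Fano's inequality gives $\mathsf p(1/64)<1/8$. A union bound gives $\mathsf p(8)\ge1-2^me^{-m}>1/8$. Choose $s_0\in[1/64,8]$ with $\mathsf p(s_0)=1/8$, and set $\sqrt{s_1}=\sqrt{s_0}+5/\sqrt m$. Then $s_1\le12$ and $\log(s_1/s_0)\le80/\sqrt m$.

The cell $\mathcal V$ is convex and contains $(\sqrt m/2)\mathbb B$. Hence
$$\sqrt{s_1}\,\mathcal V\supseteq\sqrt{s_0}\,\mathcal V+\tfrac52\mathbb B.$$
Gaussian isoperimetry gives $\mathsf p(s_1)\ge7/8$. By Markov's inequality,
$$\mathbb P(\Pi_{s_0}\ge1/2)\le1/4,\qquad \mathbb P(\Pi_{s_1}\le1/2)\le1/4.$$
So $\Pi$ hits $1/2$ in $[s_0,s_1]$ with probability at least $1/2$.

At most $1+200/(\eta\sqrt m)$ intervals $[s,(1+\eta/2)s]$, with $s\in[s_0,s_1]$, cover this range. One of them contains a hit with probability at least $\min(1,\eta\sqrt m)/402$. By path continuity, a sufficiently fine grid detects a value in $[1/3,2/3]$ with at least half that probability. ∎

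### G.3 Lower bound

**Reduction to fixed evaluation.** Any feasible evaluation has Gram matrix at most $BI$. Give the analyst extra observations that bring it to exactly $BI$. The likelihood then depends on evaluation only through $S^{\rm ev}=\sum_{\rm eval}x_tY_t$. By Lemma C.1, given $\theta$, this statistic is $\mathrm N(B\theta,BI)$ and independent of the base log. It suffices to bound the Bayes risk from the log and $S^{\rm ev}$.

Let $m_*=\min(p,1/B)$. If $m_*<10^4$, the fixed base design $(1-\eta)I$ gives risk
$$\frac1{1-\eta+B}\ge\frac1{1+B}+\frac\eta4.$$
This suffices, since $z\le10^4\eta$. Otherwise, put $m=\lfloor m_*/100\rfloor\ge100$.

**Prior and policy.** Take $s$ from Lemma G.1. Give $m$ nuisance coordinates the prior $\vartheta=\sqrt s\,v$. Set the other nuisance coordinates to zero, and measure them with Gram matrix $I$. Independently, let $\theta_1\sim\mathrm N(0,1/\epsilon)$.

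Measuring $\vartheta$ with Gram matrix $tI$ is equivalent to observing the code at time $st$. The policy measures up to $t=1$ and then follows the rescaled grid in $[1,1+\eta/2]$. It stops when the largest posterior mass first lies in $[1/3,2/3]$; call this event $\mathcal A$. Otherwise it stops at the end of the grid.

Let $\hat v$ be the posterior mode at the stop. Put $u=\hat v/\sqrt m$ and $b=\eta/3$. The last base action is $(1,bu)$. This policy is certified, because
$$\|M_T-I\|_{\rm op}\le\eta/2+b+b^2\le\eta.$$

**Bayes risk.** Put $\lambda=B+\epsilon$. Given all data and $\vartheta$, the posterior variance of $\theta_1$ is $1/(1+\lambda)$. Its posterior mean is a function of the data minus $b\,u^\top\vartheta/(1+\lambda)$. The Bayes risk is therefore
$$\frac1{1+\lambda}+\frac{b^2}{(1+\lambda)^2}\,\mathbb E\operatorname{Var}(u^\top\vartheta\mid\text{data}). \tag{G.1}$$

If $v=\hat v$, then $u^\top\vartheta=\sqrt{sm}$. Otherwise $u^\top\vartheta\le\sqrt{sm}/2$. With $r$ the final posterior mass of $\hat v$, the variance in (G.1) is thus at least $(m/256)\,r(1-r)$.

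Condition on the history at the stop, and integrate out $\theta_1$. Given $\vartheta$, the remaining data are Gaussian, with a covariance that does not depend on $\vartheta$. The divergence between the laws for two codewords is
$$\frac B2\|\vartheta-\vartheta'\|^2+\frac{b^2\{u^\top(\vartheta-\vartheta')\}^2}{2(1+1/\lambda)}\le4sm\lambda\le48m\lambda.$$
Since $mB\le1/100$, this is at most $1/2$ for small $\epsilon$.

Let $f_1$ and $f_0$ be the densities of the remaining data given $v=\hat v$ and $v\ne\hat v$. Pinsker's inequality and convexity give $\int\min(f_0,f_1)\ge1/2$. On $\mathcal A$, the posterior mass $r_0$ at the stop lies in $[1/3,2/3]$, so
$$\mathbb E[r(1-r)\mid\text{history}]=r_0(1-r_0)\int\frac{f_0f_1}{r_0f_1+(1-r_0)f_0}\ge\frac19 .$$

Insert this in (G.1), apply Lemma G.1, and let $\epsilon\downarrow0$. The risk exceeds $1/(1+B)$ by at least a universal multiple of $\eta^2m\min(1,\eta\sqrt m)$. Since $m\ge m_*/200$, Theorem 4.3 follows. ∎
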